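# The Normalized Maximum Likelihood for Singular Non-Smooth Models: An Exact Coarea Formula for Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalizing constant of the Normalized Maximum Likelihood (NML) code can be written as an integral over the level sets of the estimator. Lau and Choi established this for estimators that are Lipschitz, path-differentiable and of full rank, and left singular models such as deep ReLU networks open. We prove an exact level-set formula that imposes none of these three conditions. It holds for every measurable choice of local maximizers of a penalized likelihood. The ambient log-likelihood must be $C^2$ and non-degenerate, but the penalty and the constraint set are arbitrary. We also determine exactly when the Jacobian determinant can simply be replaced by a pseudo-determinant. This replacement is correct for Gaussian regression with ReLU networks of any size and any semi-algebraic regularizer. In general it can be wrong by an arbitrarily large factor, even for a $C^\infty$ estimator with a convex penalty. Our formula further covers every positive analytic i.i.d. model, identifiable or not, once the sample size is at least twice the number of parameters.

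**Index Terms.** Minimum Description Length, stochastic complexity, singular models, coarea formula, proximal subdifferential, Monge–Ampère measures.

## I. Introduction

Model selection by Minimum Description Length compares models through the codelengths they assign to the data. For a family $p(x|\theta)$, an estimator $\hat\theta$ and a Borel luckiness function $v\ge0$, the Normalized Maximum Likelihood (NML) code is determined by the *stochastic complexity*

$$C=\int_{\mathcal X}p(x|\hat\theta(x))\,v(\hat\theta(x))\,dx. \tag{1}$$

When $\hat\theta$ maximizes $p(x|\theta)v(\theta)$, the number $\log C$ is the minimax regret [1], [2].

Suzuki, Fukuzawa and Yamanishi [3] used the coarea formula to move this integral to the parameter space. Lau and Choi [4, Thm. 3 and Prop. 1] showed that, for non-smooth estimators $\hat\theta:\mathbb R^N\to\mathbb R^d$,

$$C=\int_{\mathbb R^d}v(\theta)\int_{\hat\theta^{-1}(\theta)}\frac{p(x|\theta)}{\sqrt{\det(D\hat\theta\,D\hat\theta^{T})}}\,d\mathcal H^{N-d}(x)\,d\theta, \tag{2}$$

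where $D\hat\theta$ may be a conservative Jacobian. Their sequel [5] accelerates the evaluation of this formula.

Formula (2) comes with three hypotheses: the estimator must be Lipschitz, path-differentiable and of rank $d$. Non-convex fitting problems usually have discontinuous solutions, and overparameterized ones have deficient rank. Even for the Lasso the rank varies with the data. The conclusion of [4] poses the extension to singular models as an open problem and suggests using the Moore–Penrose pseudo-inverse.

Several other lines of work are close to this question. Hillier and Armstrong [6] expressed the density of a smooth, unpenalized maximum likelihood estimator as a surface integral. Zhou [7] and Tian Harris et al. [8] treated structured convex penalties by adjoining a subgradient to the estimator, a device we borrow. Mourtada [9] computed $C$ for Gaussian models with convex constraints through intrinsic volumes. In geometry, local Steiner formulas are known for closed sets [10] and semiconvex functions [11], and Santilli [12] related them to the strata of a closed set. Caravenna and Daneri [13] proved that Lebesgue measure has absolutely continuous conditional measures on the faces of a convex function.

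We replace the hypotheses on the estimator by a hypothesis on the ambient likelihood, and absorb the singular structure of the model into an arbitrary penalty. The results are as follows.

1. **An exact formula for every penalty** (Theorem 1). The estimator may be discontinuous and of varying rank, and its level sets may be curved and of varying dimension. The penalty enters through one measure and one family of polynomials, which serve all likelihoods at once.
2. **The exact range of the pseudo-determinant formula** (Theorem 2 and Proposition 2). We identify the mass that this formula misses. The missing mass is zero for piecewise $C^2$ penalties, and can otherwise be almost all of $C$.
3. **Singular models** (Theorems 3 and 4). We cover Gaussian regression with any network and any regularizer, where the level-set distributions turn out to be strongly log-concave. We also cover positive analytic i.i.d. models, a basic class in singular learning theory [14].

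**Notation and Dimensionality.** The data lie in $\mathbb R^N$. A fit is described by $\theta\in\mathbb R^d$, while $P$ counts raw, possibly redundant, parameters $\beta$. The active dimension $k$ depends on $\theta$. We write $\mathcal L^d$ and $\mathcal H^r$ for Lebesgue and Hausdorff measure. The product of the $r$ largest singular values of a matrix $M$ is $J_r(M)$, with $J_0=1$. Integrals of non-negative functions may equal $+\infty$.

## II. A Coarea Framework for Singular NML

We first attach a dimension, a measure and a polynomial weight to an arbitrary penalty. We then prove the level-set formula and compare it with the pseudo-determinant formula.

### A. Penalized Estimators and the Active Dimension

Fix a lower semicontinuous penalty $\psi:\mathbb R^d\to[0,\infty]$ that is not identically infinite. Constraints are encoded by the value $+\infty$. Let $\ell(x,\theta)$, normally $\log p(x|\theta)$, be $C^2$ on an open set $O\subset\mathbb R^N\times\mathbb R^d$. The score, the observed information and the mixed derivative are

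$$s=\nabla_\theta\ell,\qquad H=-\nabla^2_\theta\ell,\qquad B=D_xs\in\mathbb R^{d\times N}.$$

**Assumption 1 (Penalized Estimator).** The set $\mathcal X\subset\mathbb R^N$ and the map $\hat\theta:\mathcal X\to\mathbb R^d$ are Borel. For each $x\in\mathcal X$, with $\theta=\hat\theta(x)$:

1. $(x,\theta)\in O$, $\psi(\theta)<\infty$, and $\theta$ is a local maximizer of $\ell(x,\cdot)-\psi$;
2. $B(x,\theta)$ has rank $d$.

The second condition does not restrict the rank of the estimator. In the Gaussian location family $B=I$, whatever the penalty. Some condition of this kind is needed, since for $\ell=\psi=0$ every Borel map satisfies the first.

**Remark 1 (Semicontinuity Is No Restriction).** Let $\psi_0\ge0$ be any function, with lower semicontinuous hull $\psi$. Suppose that $\theta$ locally maximizes $\ell(x,\cdot)-\psi_0$ and that $\psi_0(\theta)<\infty$. Near $\theta$, the continuous function $\psi_0(\theta)+\ell(x,\cdot)-\ell(x,\theta)$ lies below $\psi_0$, hence below $\psi$. So $\psi(\theta)=\psi_0(\theta)$, and $\theta$ locally maximizes $\ell(x,\cdot)-\psi$.

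**Definition 1 (Active Dimension).** For an integer $i\ge1$ and $\psi(\theta)<\infty$, let $D_i(\theta)$ be the set of $q\in\mathbb R^d$ such that

$$\psi(\theta')\ge\psi(\theta)+q\cdot(\theta'-\theta)-\tfrac i2|\theta'-\theta|^2\quad\text{for all }\theta'. \tag{3}$$

Put $D_i(\theta)=\emptyset$ if $\psi(\theta)=\infty$. These convex sets increase to the *proximal subdifferential* $D(\theta)$. On $\Theta=\{\theta:D(\theta)\neq\emptyset\}$, the *active dimension* is

$$k(\theta)=d-\dim D(\theta).$$

Let $\Pi_\theta$ be the orthogonal projection onto the $k(\theta)$-dimensional subspace perpendicular to the affine hull $\operatorname{aff}D(\theta)$.

For $\psi=\lambda\|\cdot\|_1$ with $\lambda>0$, the active dimension counts non-zero coordinates. In general, the graph $\Gamma_i=\{(\theta,q):q\in D_i(\theta)\}$ is closed, by semicontinuity. Hence $D_i$ has a sequence of Borel selections that is dense in each value [15, Ch. 14]. It follows that the dimensions, affine hulls and projections above are Borel functions of $\theta$.

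At a local maximizer, Taylor's formula gives (3) near $\theta$ for $q=s(x,\theta)$ and some $i$. Since $\psi\ge0$, enlarging $i$ makes the inequality global. Thus $s(x,\hat\theta(x))\in D(\hat\theta(x))$. The level set $L_\theta=\hat\theta^{-1}(\theta)$ is therefore contained in

$$M_\theta=\{x:(x,\theta)\in O,\ \operatorname{rank}B(x,\theta)=d,\ s(x,\theta)\in\operatorname{aff}D(\theta)\},$$

which is a $C^1$ manifold of dimension $N-k(\theta)$.

### B. A Steiner Formula for the Penalty

Let $h_i$ be the convex biconjugate of $\psi+\frac i2|\cdot|^2$. For a symmetric matrix $A\succ iI$, define the strongly convex function

$$\varphi_{i,A}(\theta)=h_i(\theta)+\tfrac12\theta\cdot(A-iI)\theta.$$

Inequality (3) says that $q+i\theta$ is a global subgradient of $\psi+\frac i2|\cdot|^2$ at $\theta$. Where a function has a global subgradient, it shares its value and its global subgradients with its biconjugate. Therefore

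$$\partial\varphi_{i,A}(\theta)=D_i(\theta)+A\theta\qquad\text{whenever }D_i(\theta)\ne\emptyset. \tag{4}$$

The subdifferentials of a strongly convex function are disjoint, so $(\theta,q)\mapsto q+A\theta$ is injective on $\Gamma_i$.

The choice $A=(i+1)I$ gives Minty's coordinate [16], $z=q+(i+1)\theta$. Let $\pi_i=\nabla\varphi^*_{i,(i+1)I}$, which is the proximal map of $h_i$, and put

$$\gamma_i(z)=\big(\pi_i(z),\,z-(i+1)\pi_i(z)\big),\qquad Z_i=\gamma_i^{-1}(\Gamma_i).$$

Then $\gamma_i:Z_i\to\Gamma_i$ is a bi-Lipschitz bijection. For almost every $z$, the derivative $G_i(z)=D\pi_i(z)$ is symmetric with $0\preceq G_i\preceq I$. Set $G_i=0$ at the remaining points. Finally, define

$$\delta_i(z,A)=\det\big(I+(A-(i+1)I)G_i(z)\big),\qquad m(E)=\sum_{i\ge1}2^{-i}\int_{Z_i\cap\pi_i^{-1}(E)}e^{-|z|^2}dz.$$

The finite measure $m$ on $\Theta$ will replace Lebesgue measure on the parameter space. On $\bigcup_i\Gamma_i$ we use the $\sigma$-finite measure $d\mu=d\mathcal H^{d-k(\theta)}(q)\,dm(\theta)$.

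**Proposition 1 (Fibered Steiner Formula).** There is a Borel family of polynomials $Q_\theta(q,A)$, in $q\in\operatorname{aff}D(\theta)$ and symmetric $A$, that depends only on $\psi$ and has the following properties for every $i$.

(a) For $A\succ iI$ and Borel $W\subset\Gamma_i$,

$$\mathcal L^d\{q+A\theta:(\theta,q)\in W\}=\int_WQ_\theta(q,A)\,d\mu. \tag{5}$$

(b) For $\mu$-almost every $(\theta,q)=\gamma_i(z)\in\Gamma_i$, we have $G_i(z)=\Pi_\theta G_i(z)\Pi_\theta$ and

$$Q_\theta(q,A)=\delta_i(z,A)\,Q_\theta(q,(i+1)I)\quad\text{for all symmetric }A. \tag{6}$$

(c) $Q_\theta$ has degree at most $k(\theta)$ in each of $q$ and $A$. It depends on $A$ only through $\Pi_\theta A\Pi_\theta$.

(d) If $\dim D_i(\theta)=d-k(\theta)$, then $Q_\theta(\cdot,iI)$ is non-negative and log-concave on $D_i(\theta)$.

The proof is given in Appendices A and B. Polynomial dependence on $A$ is the mechanism of the Steiner formulas in [10], [11]. What we need in addition is that the measure on each fiber is a weighted Hausdorff measure, also over the part of $\Theta$ where $m$ is singular.

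### C. The Coarea Formula for Arbitrary Penalties

**Theorem 1 (Level-Set Formula for Penalized Estimators).** Under Assumption 1, define the geometric correction

$$\omega(x,\theta)=\frac{\big|Q_\theta\big(s(x,\theta),H(x,\theta)\big)\big|}{J_{k(\theta)}\big(\Pi_\theta B(x,\theta)\big)}.$$

Then, for every Borel $f\ge0$,

$$\int_{\mathcal X}f(x)\,dx=\int_\Theta\int_{L_\theta}f(x)\,\omega(x,\theta)\,d\mathcal H^{N-k(\theta)}(x)\,dm(\theta). \tag{7}$$

In particular, if the data have density $p_0$ on $\mathcal X$, then $\hat\theta$ has density $\int_{L_\theta}p_0\,\omega\,d\mathcal H^{N-k(\theta)}$ with respect to $m$. Moreover,

$$C=\int_\Theta v(\theta)\int_{L_\theta}p(x|\theta)\,\omega(x,\theta)\,d\mathcal H^{N-k(\theta)}(x)\,dm(\theta). \tag{8}$$

*Proof.* We parameterize all stationary pairs $(x,\theta)$ by Lipschitz charts, so that the estimator is never differentiated.

*1. Reduction to a Counting Identity*

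Let $\mathcal S$ be the Borel set of $(x,\theta)\in O$ with $s(x,\theta)\in D(\theta)$ and $\operatorname{rank}B(x,\theta)=d$. We show that every Borel $g\ge0$ vanishing off $\mathcal S$ satisfies

$$\int_{\mathbb R^N}\sum_\theta g(x,\theta)\,dx=\int_\Theta\int_{M_\theta}g\,\omega\,d\mathcal H^{N-k(\theta)}\,dm(\theta). \tag{9}$$

Taking $g(x,\theta)=f(x)\mathbf 1\{x\in\mathcal X,\ \hat\theta(x)=\theta\}$ gives (7). The other assertions are special cases of (7).

Near any point of $\mathcal S$ we can split the data coordinates as $x=(x',x'')\in\mathbb R^d\times\mathbb R^{N-d}$, with $B'=D_{x'}s$ invertible. On a neighborhood $V$ of that point, the map $(x,\theta)\mapsto(\theta,s(x,\theta),x'')$ is then a $C^1$ diffeomorphism. Write its inverse as $x=\xi(\theta,q,x'')$. By countable additivity, we may assume that $g$ vanishes unless $(x,\theta)\in V$ and $(\theta,s(x,\theta))\in\Gamma_i$, for one such $V$ and one $i$.

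*2. The Area Formula in Minty's Coordinate*

The map

$$\Xi(z,x'')=\xi(\gamma_i(z),x'') \tag{10}$$

is locally Lipschitz on an open subset of $\mathbb R^N$. Every pair at which $g>0$ equals $(\Xi(z,x''),\pi_i(z))$ for exactly one $(z,x'')$, and then $z\in Z_i$.

Differentiating $s(x,\theta)=q$ with $x''$ fixed gives

$$B'\,dx'=dq+H\,d\theta=\big(I+(H-(i+1)I)G_i(z)\big)\,dz.$$

So the Jacobian of $\Xi$ is $|\delta_i(z,H)|/|\det B'|$ almost everywhere. By the area formula [17, 3.2.5], the left side of (9) equals

$$\int_{Z_i}\int g\,\frac{|\delta_i(z,H)|}{|\det B'|}\,dx''\,dz.$$

By (5), $dz=Q_\theta(q,(i+1)I)\,d\mu$. The exceptional set in (6) does not depend on $A$, so we may take $A=H(x,\theta)$ there. The integral becomes

$$\int_\Theta\int_{D(\theta)}\int g\,\frac{|Q_\theta(q,H)|}{|\det B'|}\,dx''\,d\mathcal H^{d-k(\theta)}(q)\,dm(\theta). \tag{11}$$

*3. Reassembling the Level Sets*

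Fix $\theta$ and write $k=k(\theta)$. As $q$ ranges over $\operatorname{aff}D(\theta)$, the map $(q,x'')\mapsto\xi(\theta,q,x'')$ parameterizes the part of $M_\theta$ in the chart. The tangent space of $M_\theta$ is $\ker(\Pi_\theta B)$.

The linear map $u\mapsto(Bu,u'')$ has determinant $\pm\det B'$. It carries $\ker(\Pi_\theta B)$ onto $\ker\Pi_\theta\times\mathbb R^{N-d}$. It is thus block triangular, and its block between the orthogonal complements of these spaces is $\Pi_\theta B$. Its restriction to the tangent space therefore has Jacobian $|\det B'|/J_k(\Pi_\theta B)$. This means that

$$\frac{dx''\,d\mathcal H^{d-k}(q)}{|\det B'|}=\frac{d\mathcal H^{N-k}(x)}{J_k(\Pi_\theta B)}.$$

Substitution in (11) proves (9). ∎

**Remark 2 (Classical Cases).** The pair $(m,Q)$ may be rescaled by a positive function of $\theta$, and can often be read off from (5). If $\psi\in C^2(\mathbb R^d)$, we may take $m=\mathcal L^d$ and $Q_\theta=\det(A+\nabla^2\psi(\theta))$. For $\psi=0$ this is the formula of [6]. If $\psi=\lambda\|\cdot\|_1$, we may take Lebesgue measure on the vectors of each support $S$, with $Q_\theta=\det A_{SS}$, as in [7].

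### D. Pseudo-Determinants and Automatic Differentiation

The natural way to implement the suggestion in [4] is to split the data by the rank $r$ of $D\hat\theta$ and to use the pseudo-determinant $J_r(D\hat\theta)$ in (2). The classical tool is the following, in which derivatives are approximate derivatives.

**Lemma 1 (Coarea Formula for Rectifiable Targets [17, 3.2.22]).** Let $r\le N$. Let $T:E\to\mathbb R^d$ be Lipschitz on a Borel set $E\subset\mathbb R^N$, with values in a countable union of Lipschitz images of $\mathbb R^r$. Then, for Borel $f\ge0$,

$$\int_Ef\,J_r(DT)\,dx=\int_{\mathbb R^d}\int_{T^{-1}(\theta)}f\,d\mathcal H^{N-r}\,d\mathcal H^r(\theta).$$

Having rank $r$ does not force a map to take values in such a set, and this is where mass can be lost. Call $\psi$ *piecewise $C^2$* if $\{\psi<\infty\}$ is a countable union of embedded $C^2$ submanifolds, on each of which $\psi$ is $C^2$.

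**Theorem 2 (Exact Range of the Pseudo-Determinant Formula).** Let Assumption 1 hold.

(a) There is a Borel set $\mathcal X'\subset\mathcal X$ of full measure that is a countable union of Borel sets on which $\hat\theta$ is Lipschitz. At each $x\in\mathcal X'$, the estimator has an approximate derivative of rank $r(x)\le k(\hat\theta(x))$.

(b) Put $\mathcal X_r=\{x\in\mathcal X':r(x)=r\}$. For Borel $f\ge0$,

$$\sum_{r=0}^d\int_{\mathbb R^d}\int_{L_\theta\cap\mathcal X_r}\frac{f}{J_r(D\hat\theta)}\,d\mathcal H^{N-r}\,d\mathcal H^r(\theta)=\int_{\{r(x)=k(\hat\theta(x))\}}f\,dx. \tag{12}$$

Hence the left side equals $\int_{\mathcal X}f$ for all $f$ if and only if $r(x)=k(\hat\theta(x))$ almost everywhere.

(c) This condition holds whenever $\psi$ is piecewise $C^2$.

*Proof.* We invert the charts (10). Using a non-degenerate mixed derivative to obtain Lipschitz structure is an idea from optimal transport [18].

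*1. Automatic Regularity*

Work on a Borel piece of $\mathcal X$ that belongs to one chart $V$ and one index $i$. Put $z(x)=s(x,\hat\theta(x))+(i+1)\hat\theta(x)$. Then $\Xi(z(x),x'')=x$ and $\hat\theta(x)=\pi_i(z(x))$.

By the area formula, the points where $\Xi$ has no invertible derivative have a null image. The other points are covered by countably many Borel sets on which $\Xi$ is bi-Lipschitz [17, 3.2.2]. Thus $z(\cdot)$ and $\hat\theta$ are Lipschitz on each of countably many Borel sets covering almost all of the piece. In particular, they are approximately differentiable almost everywhere.

If $Z\subset\mathbb R^d$ is null, then so is $\{x:z(x)\in Z\}$, because it lies in the image under $\Xi$ of a null set. Hence, for almost every $x$, the map $\pi_i$ is differentiable at $z(x)$. By Proposition 1(a) and (b), its derivative $G$ has rank at most $k(\hat\theta(x))$. The chain rule gives

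$$D\hat\theta=G\,Dz,\qquad\big(I+(H-(i+1)I)G\big)Dz=B.$$

Since $B$ has rank $d$, so does $Dz$. Therefore $r(x)=\operatorname{rank}G$, which proves (a).

*2. The Contribution of Each Rank*

Suppose that $k(\theta)=r$, and choose $i$ with $\dim D_i(\theta)=d-r$. The convex set $D_i(\theta)+(i+1)\theta$ meets an $r$-plane on which $d-r$ coordinates take fixed rational values, and $\pi_i$ maps this convex set to $\theta$. So $\{k=r\}$ lies in countably many Lipschitz images of $\mathbb R^r$.

By Lemma 1, the parameters with $k(\theta)=r$ contribute $\int_{\mathcal X_r\cap\{k(\hat\theta)=r\}}f\,dx$ to the $r$-th term of (12). If $k(\theta)<r$, then $L_\theta\cap\mathcal X_r$ is empty by (a). If $k(\theta)>r$, then $\mathcal H^{N-r}(L_\theta)=0$ because $L_\theta\subset M_\theta$. This proves (b).

*3. Piecewise Smooth Penalties*

Let $\Sigma$ be one of the submanifolds, of dimension $r$. If $\theta\in\Sigma$ and $q\in D(\theta)$, then restricting (3) to $\Sigma$ shows that $(\theta,q)$ belongs to

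$$\Lambda=\{(\theta,q):\theta\in\Sigma,\ q-\nabla_\Sigma\psi(\theta)\perp T_\theta\Sigma\}.$$

This is a $C^1$ manifold of dimension $d$, with affine fibers of dimension $d-r$.

Almost every $z\in Z_i\cap\pi_i^{-1}(\Sigma)$ is a density point of that set at which $\gamma_i$ is differentiable. There $D\gamma_i(z)$ maps into the tangent space of $\Lambda$. It is injective, because $\gamma_i$ has a linear left inverse, so it maps onto that tangent space. Taking first components gives $\operatorname{rank}G_i(z)=r$.

If $k(\theta)>r$, then $D(\theta)$ is null in its fiber of $\Lambda$. By Fubini's theorem, such pairs form an $\mathcal H^d$-null subset of $\Lambda$, and so correspond to a null set of $z$. Thus $k(\pi_i(z))\le\operatorname{rank}G_i(z)$ for almost every $z\in Z_i$. Step 1 now gives (c). ∎

Smoothness of the estimator cannot replace the hypothesis in (c).

**Proposition 2 (Failure for a Smooth Estimator).** Let $\varepsilon>0$ and $p(\cdot|\theta)=\mathcal N(\theta,1)$. There is a convex penalty $\psi\ge0$ whose estimator is unique, $C^\infty$, 1-Lipschitz and injective, with the following property. For $v=e^{-\psi}$ we have $1\le C<\infty$, but the pseudo-determinant formula returns at most $\varepsilon$.

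*Proof.* Choose a smooth $h:\mathbb R\to[0,1]$ such that $\{h>0\}$ is dense and has measure at most $\varepsilon$. Define $U$ by $U''=h$ and $U(0)=U'(0)=0$. Then $U'$ is strictly increasing and 1-Lipschitz, and $0\le U(x)\le\min(x^2/2,\varepsilon|x|)$.

It follows that $\psi(\theta)=U^*(\theta)-\theta^2/2$ is convex and non-negative. By Fenchel duality, the unique maximizer is $\hat\theta=U'$, and

$$p(x|\hat\theta(x))\,v(\hat\theta(x))=(2\pi)^{-1/2}e^{U(x)-x^2/2}\le1.$$

The bounds on $U$ give $1\le C<\infty$. In (12), the term $r=1$ integrates this function over $\{h>0\}$, so it is at most $\varepsilon$. The term $r=0$ vanishes, because every level set has at most one point. ∎

**Remark 3 (Automatic Differentiation and Non-Smooth Losses).** On an open set where $\hat\theta$ is locally Lipschitz and path-differentiable, every conservative Jacobian equals $D\hat\theta$ almost everywhere [19]. After removing a null set from $\mathcal X'$, it can therefore be used in (12).

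Theorem 1 needs $\ell$ to be $C^2$ near the graph of the estimator, which [4] does not assume. Lemma 1 makes no reference to $\ell$, and for $r=d$ it gives (2). It also gives the pseudo-determinant formula for any semi-algebraic estimator and any loss. Indeed, off a null set, such an estimator is $C^1$ of constant rank on each of finitely many open sets.

## III. Exact Stochastic Complexity of Singular Models

In raw parameters, a singular model violates the rank condition on $B$. We now remove this obstacle for two large classes by passing to coordinates for the fitted distribution.

### A. Overparameterized Regression

Let $F:\mathcal W\to\mathbb R^N$ be any map on a set $\mathcal W\subset\mathbb R^P$. For example, $F(\beta)$ may list the outputs of a network with weights $\beta$ on $N$ fixed inputs. Let $R:\mathcal W\to[0,\infty]$ be any regularizer that is not identically infinite. With the noise variance scaled to one,

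$$C=(2\pi)^{-N/2}\int_{\mathbb R^N}\sup_{\beta\in\mathcal W}\exp\big(-\tfrac12|x-F(\beta)|^2-R(\beta)\big)\,dx.$$

Take $d=N$, and let $\psi$ be the lower semicontinuous hull of $\theta\mapsto\inf\{R(\beta):F(\beta)=\theta\}$.

**Theorem 3 (Arbitrary Networks and Regularizers).** For almost every $x$, the function $\frac12|x-\theta|^2+\psi(\theta)$ has a unique minimizer $\hat\theta(x)$. It equals $F(\hat\beta)$ for every globally optimal $\hat\beta$. Moreover:

(a) The stochastic complexity is

$$C=(2\pi)^{-N/2}\int_\Theta e^{-\psi(\theta)}\int_{D_1(\theta)}e^{-|q|^2/2}\,Q_\theta(q,I)\,d\mathcal H^{N-k(\theta)}(q)\,dm(\theta).$$

(b) Suppose that $F$ and $R$ are semi-algebraic. Then $C$ equals the left side of (12) with $f(x)=p(x|\hat\theta(x))e^{-\psi(\hat\theta(x))}$, where $p(\cdot|\theta)=\mathcal N(\theta,I)$. This includes ReLU networks of any depth and width, with weight decay, $L_1$ or $L_0$ penalties, or bounds on the weights.

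(c) Let $X\sim\mathcal N(\theta_0,I)$ for any $\theta_0$. Almost surely, the law of $X$ given $\hat\theta(X)$ is a unit Gaussian on an affine subspace, multiplied by a log-concave function. For every Lipschitz $C^1$ function $f$,

$$\operatorname{Var}\big(f(X)\mid\hat\theta\big)\le\mathbb E\big(|\nabla f(X)|^2\mid\hat\theta\big).$$

*Proof.* Minimizers exist by coercivity and semicontinuity. Each is a subgradient at $x$ of the finite convex function $u=(\psi+\frac12|\cdot|^2)^*$. Let $\mathcal X$ be the set where $u$ is differentiable, which has full measure. On $\mathcal X$ the minimizer is unique and equals $\nabla u(x)$.

Passing to the hull does not change the infimum of the objective. This proves the claim about $\hat\beta$ and identifies $C$ with (1) for $v=e^{-\psi}$. Assumption 1 holds with $s=x-\theta$ and $H=B=I$.

By (3), $\theta$ is a minimizer for $x$ exactly when $x$ lies in the convex set $K_\theta=\theta+D_1(\theta)$. Hence $L_\theta=K_\theta\cap\mathcal X$. Applying (9) to $g=\mathbf 1\{x\in K_\theta\setminus\mathcal X\}$ shows that $L_\theta$ may be replaced by $K_\theta$ in (7). Only parameters with $\dim K_\theta=N-k(\theta)$ contribute. For these, $\omega=Q_\theta(x-\theta,I)$ by Proposition 1(d). This proves (a).

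In (b), $\psi$ is semi-algebraic by the Tarski–Seidenberg theorem. It is piecewise $C^2$ by cell decomposition [20], so Theorem 2(c) applies.

For (c), formula (7) shows that the conditional density on $K_\theta$ is proportional to $e^{-|x-\theta_0|^2/2}Q_\theta(x-\theta,I)$. The second factor is log-concave by Proposition 1(d). The Brascamp–Lieb inequality [21] gives Poincaré constant at most one for such a density. ∎

**Remark 4 (Sampling on Level Sets).** Part (c) concerns the kind of distribution that the sampler of [4] is designed to explore. Its support is convex and its Poincaré constant is at most one, however non-convex the training problem is. This does not by itself give a fast algorithm, since testing membership in $K_\theta$ is a global optimization problem.

### B. Analytic Models with Independent Observations

Mixture models need not lie in any finite-dimensional exponential family. For analytic models, however, enough observations force the rank condition to hold. The dimension count below is of the kind used by Sontag [22] for identifiability.

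**Theorem 4 (Singular Analytic Models).** Let $\mathcal Y\subset\mathbb R^{n_0}$ be open and connected, and let $\mathcal W\subset\mathbb R^P$ be open. Let $p(y|\beta)$ be probability densities on $\mathcal Y$ that are positive and real analytic on $\mathcal Y\times\mathcal W$. Let $R:\mathcal W\to[0,\infty]$ be arbitrary, let $n\ge2P$, and put $N=nn_0$. On a Borel set $\mathcal X\subset\mathcal Y^n$, let $\hat\beta$ be a Borel global maximizer of $\sum_{l=1}^n\log p(y_l|\beta)-R(\beta)$, with $R(\hat\beta)<\infty$.

After removal of a null set, $\mathcal X$ splits into countably many Borel sets $\mathcal X^\alpha$, each a union of level sets of the fitted density $x\mapsto p(\cdot|\hat\beta(x))$. On $\mathcal X^\alpha$, the fitted density has a one-to-one coordinate $\hat\theta_\alpha$, of dimension at most $P$, that satisfies Assumption 1 for a penalty $\psi_\alpha$. Consequently,

$$\int_{\mathcal X}p(x|\hat\beta)e^{-R(\hat\beta)}dx=\sum_\alpha\int e^{-\psi_\alpha(\theta)}\int_{\hat\theta_\alpha^{-1}(\theta)}p_\alpha(x|\theta)\,\omega_\alpha\,d\mathcal H^{N-k_\alpha(\theta)}\,dm_\alpha(\theta).$$

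Here $p_\alpha$ is the likelihood in that coordinate, and $k_\alpha,m_\alpha,\omega_\alpha$ are given by Theorem 1.

*Proof.* Put $g(y,\beta)=\nabla_y\log p(y|\beta)$. Since $\mathcal Y$ is connected and densities integrate to one, $g(\cdot,\beta)$ determines $p(\cdot|\beta)$. Define a *chart* to be an analytic map $\eta:U\to\mathcal W$, with $U\subset\mathbb R^d$ open, such that each coordinate of $\theta\in U$ equals a fixed component of $g(\cdot,\eta(\theta))$ at a fixed point of $\mathcal Y$. We allow $d=0$, in which case Theorem 1 is trivial.

*1. Covering the Model by Charts*

Let $e:V\to\mathcal W$ be analytic, with $V\subset\mathbb R^r$ open and connected. We show by induction on $r$ that countably many charts of dimension at most $r$ represent all the densities $p(\cdot|e(\tau))$. The case $r=0$ is clear.

Consider all the scalar functions $\tau\mapsto g_c(y,e(\tau))$. Let $d$ be the largest dimension spanned by their differentials at a point. If $d=0$, there is only one density. Otherwise, choose $d$ of these functions whose Jacobian has a $d\times d$ minor $\Delta\not\equiv0$.

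Near a point where $\Delta\ne0$, the chosen functions form the first block of analytic coordinates $(\theta,\tau')$ on a box. By maximality of $d$, none of the scalar functions depends on $\tau'$. Freezing $\tau'$ gives a chart that represents the whole box. Countably many boxes cover $\{\Delta\ne0\}$.

At each zero of $\Delta$, some derivative of $\Delta$, possibly of order zero, vanishes and has non-zero gradient. So $\{\Delta=0\}$ is covered by countably many analytic images of $(r-1)$-dimensional balls, and the induction hypothesis applies. Applying the result to the components of $\mathcal W$ covers the model.

*2. The Rank Condition*

Fix a chart with $d\ge1$, and put $\ell(x,\theta)=\sum_l\log p(y_l|\eta(\theta))$. If $B(x,\theta)$ has rank less than $d$, then some unit vector $u\in\mathbb R^d$ satisfies

$$\partial_u\,g(y_l,\eta(\theta))=0,\qquad l=1,\dots,n,$$

where $\partial_u$ acts on $\theta$. By the definition of a chart, the analytic function $y\mapsto\partial_ug(y,\eta(\theta))$ is not identically zero. Hence, for each $l$, some $y$-derivative of one of its components vanishes at $y_l$ and has non-zero $y$-gradient there.

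For each of the countably many choices of these derivatives, we obtain $n$ independent equations in $(\theta,u,x)$. They define a manifold of dimension $2d-1+N-n<N$, whose projection to the data space is null. So for almost every $x$, the matrix $B(x,\theta)$ has full rank at every $\theta$ in every chart. Remove the exceptional data.

*3. Reduction to Theorem 1*

Enumerate the charts. Let $\mathcal X^\alpha$ consist of the data whose fitted density first appears in chart $\alpha$, and let $\hat\theta_\alpha$ be its coordinate there. This coordinate consists of values of $g(\cdot,\hat\beta(x))$, and equality of two densities is a closed condition on their parameters. Hence $\mathcal X^\alpha$ and $\hat\theta_\alpha$ are Borel.

Let $\psi_\alpha$ be the lower semicontinuous hull of

$$\theta\mapsto\inf\{R(\beta):p(\cdot|\beta)=p(\cdot|\eta_\alpha(\theta))\},$$

extended by $+\infty$ off the domain of the chart. By global optimality and Remark 1, $\hat\theta_\alpha$ satisfies Assumption 1 and $\psi_\alpha(\hat\theta_\alpha)=R(\hat\beta)$. Apply Theorem 1 on each non-empty $\mathcal X^\alpha$ and sum. ∎

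## IV. Conclusion

An exact level-set representation of the stochastic complexity does not require a continuous or full-rank estimator. For a smooth, non-degenerate ambient likelihood, local optimality supplies all the regularity that is needed, whatever the penalty. This settles the representation problem posed in [4] for Gaussian regression with deep ReLU networks and for positive analytic i.i.d. models with $n\ge2P$. The pseudo-determinant formula is valid exactly when the rank of the estimator equals the active dimension almost everywhere.

These results are finite-sample identities. We have not given an efficient method for evaluating them on large networks, nor related them to the real log canonical threshold. The combination of an arbitrary penalty with a non-smooth loss is also not covered.

## Appendix A: Lebesgue Measure on the Subdifferentials of a Convex Function

The absolute continuity in the lemma below is due to Caravenna and Daneri [13]. We also need the form of the densities, so we give a direct proof.

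For a convex function $g$ on an open convex set $\Omega\subset\mathbb R^k$, the Monge–Ampère measure is the Radon measure $\mathrm{MA}(g)(E)=\mathcal L^k(\partial g(E))$. We use two known facts, both of which are local.

**(M1)** For $\lambda_l\ge0$, $\mathrm{MA}(\sum_l\lambda_lg_l)$ is a homogeneous polynomial of degree $k$ in $\lambda$. Its coefficients are non-negative Radon measures [23, Sec. 4].

**(M2)** Let $\nu$ be a Radon measure and let $f_1,f_2\ge0$ be locally $\nu$-integrable. If $\mathrm{MA}(g_l)\ge f_l\nu$ for $l=1,2$, then $\mathrm{MA}(g_1+g_2)\ge(f_1^{1/k}+f_2^{1/k})^k\nu$.

Fact (M2) is the real case of Dinew's inequality [24, Thm. 3.3]. That theorem states that bounded plurisubharmonic functions with $(dd^cu_l)^k\ge f_l\nu'$, for a positive measure $\nu'$, satisfy

$$(dd^cu_1)^j\wedge(dd^cu_2)^{k-j}\ge f_1^{j/k}f_2^{(k-j)/k}\nu'.$$

Apply it locally to $u_l(\zeta)=g_l(\operatorname{Re}\zeta)$ and sum the binomial expansion. By smooth approximation, $(dd^cu_l)^k$ is a dimensional constant times $\mathrm{MA}(g_l)\otimes\mathcal L^k$, and likewise for $u_1+u_2$.

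**Lemma 2.** Let $\varphi$ be proper, lower semicontinuous and strongly convex on $\mathbb R^d$. Put $j(\theta)=\dim\partial\varphi(\theta)$. There are a $\sigma$-finite measure $m_\varphi$ and a Borel family of non-zero polynomials $\rho_\theta$ on $\operatorname{aff}\partial\varphi(\theta)$ such that

$$\int_{\mathbb R^d}f\,dz=\int\int_{\partial\varphi(\theta)}f\rho_\theta\,d\mathcal H^{j(\theta)}\,dm_\varphi(\theta)$$

for Borel $f\ge0$. Each $\rho_\theta$ has degree at most $d-j(\theta)$, and is non-negative and log-concave on $\partial\varphi(\theta)$.

*Proof.* The sets $\partial\varphi(\theta)$ are the fibers of the Lipschitz map $\nabla\varphi^*$, so they partition $\mathbb R^d$. Only countably many have dimension $d$. For those we use counting measure and $\rho_\theta=1$.

*1. Localization*

Split the other parameters with non-empty fiber into countably many Borel sets $S$ with the following properties.

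- The dimension $j=d-k$ is constant on $S$.
- For a fixed splitting of coordinates $z=(y,t)\in\mathbb R^k\times\mathbb R^j$, the set $\operatorname{aff}\partial\varphi(\theta)$ is the graph of an affine map $t\mapsto y_\theta(t)$.
- The projection $E_\theta$ of $\partial\varphi(\theta)$ to $\mathbb R^j$ contains a fixed non-degenerate simplex with rational vertices $t_0,\dots,t_j$.

It suffices to treat one such $S$. Put $S_t=\{\theta\in S:t\in E_\theta\}$.

Write $\theta=(a,b)$ in the same splitting, and define the convex functions

$$\varphi_t(a)=\inf_b\{\varphi(a,b)-t\cdot b\}.$$

They are proper and have a common domain, whose interior we call $\Omega$.

Let $\theta=(a,b)\in S_t$. The subgradient inequality shows that $b$ attains the infimum, and that $y\in\partial\varphi_t(a)$ if and only if $(y,t)\in\partial\varphi(\theta)$. Hence

$$\partial\varphi_t(a)=\{y_\theta(t)\}. \tag{13}$$

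In particular $a\in\Omega$. The minimizer $b$ for $t=t_0$ is unique, so $\theta\mapsto a$ is injective on $S$. We identify $S$ with its Borel image in $\Omega$.

Now let $t=\sum_l\lambda_l\tau_l$ be any convex combination. Since $y_\theta$ is affine, (13) shows that $\varphi_t$ and $\sum_l\lambda_l\varphi_{\tau_l}$ have the same one-point subdifferential at each point of $\bigcap_lS_{\tau_l}$. Therefore

$$\mathrm{MA}(\varphi_t)=\mathrm{MA}\Big(\sum_l\lambda_l\varphi_{\tau_l}\Big)\quad\text{on }\bigcap_lS_{\tau_l}. \tag{14}$$

*2. The Measure of a Slice*

Let $\nu$ be the restriction to $S$ of $\mathrm{MA}(\sum_l\varphi_{t_l})$. By (M1), it dominates on $S$ every coefficient of $\mathrm{MA}(\sum_l\lambda_l\varphi_{t_l})$. Take the densities of these coefficients, and substitute for $\lambda$ the barycentric coordinates of $t$. This defines polynomials $\rho_\theta(t)$ of degree at most $k$, with bounded Borel coefficients. We claim that

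$$\mathrm{MA}(\varphi_t)=\rho_\theta(t)\,\nu\quad\text{on }S_t,\qquad\text{for every }t\in\mathbb R^j. \tag{15}$$

For $t$ in the simplex, this is (14). For general $t$, let $c$ be the barycenter of the simplex, and let $E\subset S_t$ be Borel and relatively compact in $\Omega$. By (14) and (M1), $\mathrm{MA}(\varphi_{(1-\sigma)t+\sigma c})(E)$ is a polynomial in $\sigma\in[0,1]$. For $\sigma$ near $1$, it agrees with the polynomial $\int_E\rho_\theta((1-\sigma)t+\sigma c)\,d\nu$. The two therefore agree at $\sigma=0$, which proves (15).

Applying (15) to rational $t$ shows that $\rho_\theta\ge0$ on $E_\theta$ for almost every $\theta$. By (13) and (15), the map $\theta\mapsto y_\theta(t)$ carries $\rho_\theta(t)\nu|_{S_t}$ to Lebesgue measure on the slice $\{y:\nabla\varphi^*(y,t)\in S\}$. Tonelli's theorem gives

$$\int_{(\nabla\varphi^*)^{-1}(S)}f\,dz=\int_S\int_{E_\theta}f(y_\theta(t),t)\,\rho_\theta(t)\,dt\,d\nu(\theta).$$

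On each fiber, $dt$ is a constant multiple of $\mathcal H^j$. This is the required formula.

*3. Log-Concavity*

For rational $t,t'$, apply (M2) with the measure $\nu$ restricted to $S_t\cap S_{t'}$. By (14) and (15),

$$\rho_\theta\big(\tfrac{t+t'}2\big)^{1/k}\ge\tfrac12\rho_\theta(t)^{1/k}+\tfrac12\rho_\theta(t')^{1/k}$$

for almost every $\theta$ in that set. Rational points are dense in $E_\theta$. By continuity, $\rho_\theta^{1/k}$ is concave on $E_\theta$ for almost every $\theta$, so $\rho_\theta$ is log-concave there. Finally, discard the exceptional parameters and those with $\rho_\theta\equiv0$. ∎

## Appendix B: Proof of Proposition 1

For $A\succ iI$ and Borel $W\subset\Gamma_i$, let $\nu_A(W)$ be the left side of (5). This is a measure by injectivity, and its value does not depend on $i$. Since $q+A\theta=z+(A-(i+1)I)\pi_i(z)$, the area formula gives

$$\nu_A(W)=\int_{\gamma_i^{-1}(W)}\delta_i(z,A)\,dz. \tag{16}$$

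The integrand equals $\det\big(I+G_i^{1/2}(A-(i+1)I)G_i^{1/2}\big)$. It is positive, because $0\preceq G_i\preceq I$ and $A-(i+1)I\succ-I$. Thus all the $\nu_A$ with $A\succ iI$ have the same null sets in $\Gamma_i$.

*1. Densities for a Fixed Matrix*

By (4), Lemma 2 applied to $\varphi_{i,A}$ disintegrates $\nu_A$ along the sets $D_i(\theta)$. If $m(E)=0$, then (16) shows that $\nu_A$ vanishes over $E$. The fiber weights in Lemma 2 have positive mass, so the base measure of that lemma, restricted to $\{D_i\neq\emptyset\}$, is absolutely continuous with respect to $m$.

Let $\Theta_i$ be the set of $\theta$ such that $D_i(\theta)$ is non-empty and has dimension $d-k(\theta)$. These sets increase to $\Theta$. The part of $\Gamma_i$ over $\Theta\setminus\Theta_i$ is clearly $\mu$-null.

This part is also $\nu_A$-null. Indeed, it is the union over $i'>i$ of the parts where $\dim D_i(\theta)<\dim D_{i'}(\theta)$. Each of these is null for $\nu_{(i'+1)I}$, by the disintegration along $D_{i'}$, and hence null for $\nu_A$.

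It follows that $\nu_A=\rho^{i,A}_\theta(q)\,\mu$ on $\Gamma_i$. For $\theta\in\Theta_i$, the density is a polynomial of degree at most $k(\theta)$, and is non-negative and log-concave on $D_i(\theta)$.

*2. Interpolation and Gluing*

Choose finitely many matrices $A_l\succ iI$ and polynomials $c_l$ such that $F(A)=\sum_lc_l(A)F(A_l)$ for every polynomial $F$ of degree at most $d$ on symmetric matrices. This is possible because no non-zero polynomial vanishes on an open set. Define

$$Q^i_\theta(q,A)=\sum_lc_l(A)\,\rho_\theta^{i,A_l}(q).$$

Applying (16) to bounded sets $W$ gives $\nu_A=Q^i_\theta(q,A)\mu$ on $\Gamma_i$, for every $A\succ iI$.

Let $i'>i$. For every rational $A\succ i'I$, the functions $Q^i$ and $Q^{i'}$ agree $\mu$-almost everywhere on $\Gamma_i$. For $\theta\in\Theta_i$, the set $D_i(\theta)$ has non-empty interior in $\operatorname{aff}D(\theta)$. Hence $Q^i_\theta=Q^{i'}_\theta$ as polynomials, for $m$-almost every $\theta\in\Theta_i$. Define $Q_\theta=Q^i_\theta$ for the least $i$ with $\theta\in\Theta_i$. This proves (a) and the degree bound in $q$.

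*3. The Remaining Properties*

By (16), $\nu_A=\delta_i(\cdot,A)\,\nu_{(i+1)I}$. So (6) holds $\mu$-almost everywhere, simultaneously for all rational $A\succ iI$. Both sides are polynomials in $A$, so it holds for all symmetric $A$.

For $\mu$-almost every $(\theta,q)\in\Gamma_i$, we have $\theta\in\Theta_i$ and $q$ lies in the relative interior of $D_i(\theta)$. The map $\pi_i$ is constant on $D_i(\theta)+(i+1)\theta$, so $G_i(z)$ vanishes on $\ker\Pi_\theta$. By symmetry, $G_i=\Pi_\theta G_i\Pi_\theta$. This proves (b).

Sylvester's determinant identity now shows that $\delta_i(z,A)$ depends only on $\Pi_\theta A\Pi_\theta$ and has degree at most $k(\theta)$ in $A$. By (6), the same holds for $Q_\theta(q,A)$ at $\mu$-almost every point of $\Gamma_i$. Since $Q_\theta$ is polynomial in $q$, this gives (c) for almost every $\theta$.

For almost every $\theta\in\Theta_i$ and all rational $A\succ iI$, we have $Q_\theta(\cdot,A)=\rho^{i,A}_\theta$. Non-negativity and log-concavity survive the limit $A\to iI$, which gives (d). Setting $Q_\theta=0$ on the exceptional $m$-null set completes the proof. ∎
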